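# A Sharp Threshold for Load Balancing of Monotone Games with Heterogeneous Price Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a strongly monotone game in which $N$ players share $K$ resources and a manager posts one price per resource to meet target loads. Bistritz and Bambos (2021) showed that such prices can be learned from the total loads alone when all players value money equally. We determine how unequal the players can be. Let $\kappa$ be the condition number of the game, and let the price sensitivities differ by a factor of at most $\rho$. If $(\rho-1)(\kappa-1)\le2$, their algorithm still converges, given unbiased gradient noise and suitable power-law step sizes. If $(\rho-1)(\kappa-1)>2$, then every manager needs $e^{\Omega(K)}$ turns, in some two-player game, to post prices whose equilibrium has root-mean-square imbalance below a positive constant. This holds even if the manager knows the sensitivities and can evaluate the gradients exactly. For potential games, the same dichotomy occurs at $(\sqrt\rho-1)(\sqrt\kappa-1)=2$. The unattainable imbalance is proportional to the distance from the threshold. This order is tight when $N$, $\kappa$, $\rho$, the noise and the balancing prices are bounded.

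## 1. Introduction

Prices let the operator of a large network influence users whose preferences it does not know. A utility company can raise the tariff of a congested hour and lower that of an idle one. Bistritz & Bambos (2021) proved that this rule works in strongly monotone games, even while the players are still learning. Their manager observes only the total loads, and the play converges in $L^2$ to a Nash equilibrium (NE) that meets the target loads.

In that model, one unit of money costs every player one unit of utility. In practice, a household and a factory weigh the same bill differently. We therefore multiply the bill of player $n$ by a sensitivity $w_n\in[1,\rho]$. At fixed prices this changes little: the game is as strongly monotone as before, and gradient play finds its unique NE. However, the total load may no longer fall when a price rises. The sensitive players leave the resource, and the others may take all of the freed capacity, or more.

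We show that this effect produces a phase transition, and we locate it exactly. On one side of the threshold, and on the threshold itself, the algorithm of Bistritz and Bambos converges without modification. On the other side it can fail with two players and four resources, and every manager needs exponential time in the worst case. Hence their algorithm already tolerates as much heterogeneity as any efficient manager can. For example, at condition number $21$, sensitivities may differ by $10\%$ and no more.

### 1.1. Related Work

Chandak et al. (2024) extended the result of (Bistritz & Bambos, 2021) to linear equality constraints, with almost sure convergence and a mean square rate close to $t^{-1/4}$. Their players can have different weights, but the same weights define both the bills and the loads. This preserves the monotonicity of the demand, which is the property at stake here. Other work studies polynomial rates and barriers for monotone generalized Nash problems (Jordan et al., 2022) and for non-expansive two-time-scale iterations (Sarkar & Aggarwal, 2026).

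In nonatomic routing, tolls that enforce a target flow exist and can be computed efficiently for heterogeneous users (Cole et al., 2003; Fleischer et al., 2004). For homogeneous users, they can be found without knowing the latencies (Bhaskar et al., 2014). Our result shows that this robustness to heterogeneity does not extend to strongly monotone games. The equilibria we seek are the normalized equilibria of (Rosen, 1965) with weights $1/w_n$.

The closest negative results concern exchange economies. There, price adjustment can cycle (Scarf, 1960), excess demand is essentially arbitrary (Debreu, 1974), and every adjustment mechanism can be exponentially slow (Papadimitriou & Yannakakis, 2010). We follow the same route, from arbitrary demands to fixed-point lower bounds. We do so with quasilinear utilities, within strongly monotone games, and arbitrarily close to the tractable region.

Our hard vector field is a smooth version of the hidden path of (Hirsch et al., 1989), whose randomized and Euclidean forms are due to (Babichenko, 2016) and (Rubinstein, 2016). The threshold inequalities are known in matrix analysis as conditions for a product of positive operators to be positive (Strang, 1962; Gustafson, 1968). To our knowledge, they have not been shown to mark a complexity threshold.

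## 2. Problem Formulation

Player $n$ chooses $x_n$ from a convex compact set $\mathcal X_n\subseteq[0,1]^K$ that contains $0$. Let $\mathcal X=\prod_n\mathcal X_n$. Superscripts index resources. Given prices $\alpha\in\mathbb R_+^K$, the utility of player $n$ is

$$u_n(x)=r_n(x)-w_n\langle\alpha,x_n\rangle, \tag{1}$$

where $r_n$ is twice continuously differentiable. Write $F=(F_1,\dots,F_N)$ with $F_n=\nabla_{x_n}r_n$.

**Definition 1.** Let $\kappa,\rho\ge1$. A game belongs to $\mathcal G(\kappa,\rho)$ if $w_n\in[1,\rho]$ for all $n$ and, for all $x,y\in\mathcal X$,

$$\langle F(x)-F(y),x-y\rangle\le-\|x-y\|^2,\qquad\|F(x)-F(y)\|\le\kappa\|x-y\|. \tag{2}$$

It belongs to $\mathcal P(\kappa,\rho)$ if, in addition, $F$ is the gradient of a potential.

Setting the monotonicity parameter to one only fixes the unit of utility. The model of (Bistritz & Bambos, 2021) has $\rho=1$. For every $\alpha$ there is a unique NE $x^*(\alpha)$, which is characterized by (Facchinei & Pang, 2003)

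$$\langle F_n(x^*(\alpha))-w_n\alpha,\;y_n-x_n^*(\alpha)\rangle\le0\qquad\forall n,\ \forall y_n\in\mathcal X_n. \tag{3}$$

The demand is $D(\alpha)=\sum_nx_n^*(\alpha)$, and the target loads are $\ell\in(0,N]^K$.

**Definition 2.** The imbalance of $\alpha$ is

$$I(\alpha)=K^{-1/2}\,\big\|\min\{\alpha,\ \ell-D(\alpha)\}\big\|, \tag{4}$$

where the minimum is coordinatewise. The set of balancing prices is $\mathcal A^*=\{\alpha\in\mathbb R^K_+:I(\alpha)=0\}$.

Thus $\alpha$ is balancing when no resource is overloaded at the NE and every resource with a positive price is exactly at its target.

**Definition 3.** Let $c_\kappa=1/\kappa$ for the class $\mathcal G$, and $c_\kappa=2\sqrt\kappa/(\kappa+1)$ for the class $\mathcal P$. The margin of the class is

$$\gamma=s-c_\kappa,\qquad s=\frac{\rho-1}{\rho+1}. \tag{5}$$

Rearranging shows that $\gamma\le0$ is equivalent to

$$(\rho-1)(\kappa-1)\le2\ \text{ for }\mathcal G,\qquad(\sqrt\rho-1)(\sqrt\kappa-1)\le2\ \text{ for }\mathcal P. \tag{6}$$

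Every statement below holds for each of the two classes with its own margin.

**Algorithm 1 (Load Balancing with Leak $\mu\ge0$).** At each turn $t\ge0$, the players and then the manager update

$$x_{n,t+1}=\Pi_{\mathcal X_n}\big(x_{n,t}+\eta_t(g_{n,t}-w_n\alpha_t)\big), \tag{7}$$

$$\alpha_{t+1}=\Big[\alpha_t+\varepsilon_t\Big(\sum_nx_{n,t+1}-\ell-\mu\alpha_t\Big)\Big]^+. \tag{8}$$

The case $\mu=0$ is the algorithm of Bistritz and Bambos. The leak is the usual dual regularization (Koshal et al., 2011). We assume that, given the past, $g_t$ has mean $F(x_t)$ and mean square error at most $VK$. The step sizes are $\eta_t=(t+t_0)^{-a}$ and $\varepsilon_t=(t+t_0)^{-b}$, with $0<a<b<1$ and $t_0\ge1$. We set $\nu=\min\{a/2,\,b-a\}$.

Our lower bound allows a much stronger manager.

**Definition 4.** An oracle manager is a randomized algorithm that knows the class, the action sets, the sensitivities and the targets. At each turn it posts a price vector $\alpha_t\in\mathbb R^K_+$ and evaluates $F$ exactly at one point of $\mathcal X$ of its choice.

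An oracle manager can simulate (7) from a given initial profile with any step sizes, using exact gradients or additive noise whose law does not depend on the rewards. It can therefore imitate any manager that observes the loads, or even the individual actions, of such players.

## 3. The Limits of Load Balancing

Our main result shows that any positive margin makes load balancing exponentially hard.

**Theorem 1.** *Let $\gamma>0$. There are an absolute constant $c_0>0$ and positive constants $c_\rho,R_\rho,K_\rho$, depending only on $\rho$, with the following property. For every $K\ge K_\rho$ and every oracle manager, the class contains a two-player game with $K$ resources and smooth rewards such that*

$$\Pr\big\{I(\alpha_t)\ge c_\rho\gamma\ \text{ for all }t\le e^{c_0K}\big\}\ge1-e^{-c_0K}. \tag{9}$$

*All balancing prices of this game have norm at most $R_\rho\sqrt K$.*

The theorem concerns reaching a balanced equilibrium. It does not exclude holding the loads near their targets while the players remain out of equilibrium.

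Dividing $u_n$ by $w_n$ gives a game with unit sensitivities, the same equilibria and an equivalent oracle. That game is strongly monotone after weighting the players by $w_n$, which is a strong form of the diagonal strict concavity of (Rosen, 1965). Hence efficient load balancing in the original model does not extend to Rosen's condition, even with weights arbitrarily close to one, unless the condition number is restricted as in (6).

The next result shows that the order $\gamma$ in (9) cannot be improved. Let $\gamma^+=\max\{\gamma,0\}$.

**Theorem 2.** *Let $R\ge1$ and $\zeta\in(0,1]$. Consider a game in the class that has a balancing price of norm at most $R\sqrt K$. Run Algorithm 1 with $\alpha_0=0$ and $\mu=2\kappa\rho^2N\gamma^++\zeta/(6R)$. Then for all $t\ge C\zeta^{-C}$,*

$$\mathbb E\,I(\alpha_t)\le6\kappa\rho^2NR\,\gamma^++\zeta,\qquad\mathbb E\|x_t-x^*(\alpha_t)\|\le\zeta\sqrt K. \tag{10}$$

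*The constant $C$ depends on $N,\kappa,\rho,R,V,a,b,t_0$, but not on $K$.*

Just above the threshold, an imbalance of order $\gamma$ is therefore attainable in time independent of $K$, while improving it by a large enough constant factor takes time exponential in $K$.

The last result determines when the original algorithm converges.

**Theorem 3.** *Let $\mu=0$ and $b+\nu>1$.*

1. *If $\gamma\le0$, then in every game of the class, $\alpha_t$ converges with probability 1 to a random $\alpha_\infty\in\mathcal A^*$, and $\mathbb E\|x_t-x^*(\alpha_\infty)\|^2\to0$.*
2. *If $\gamma>0$, there are a game in the class with $N=2$ and $K=4$, and an initial condition, such that $\inf_tI(\alpha_t)>0$ with exact gradients for all sufficiently large $t_0$.*

## 4. Analysis

This section states the lemmas and describes the hard games. The proofs follow the references.

### 4.1. The Demand Below and At the Threshold

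Given prices $\alpha,\alpha'$, we write $\Delta\alpha$, $\Delta x$, $\Delta F$ and $\Delta D$ for the differences of the prices, their equilibria, the gradients at these equilibria and the demands. The first lemma adapts Lemmas 2–4 of (Bistritz & Bambos, 2021).

**Lemma 1.** *The set $\mathcal A^*$ is non-empty, and for any two price vectors*

$$\|\Delta x\|\le\rho\sqrt N\|\Delta\alpha\|,\qquad\langle\Delta\alpha,\Delta D\rangle\le\kappa\rho^2N\gamma^+\|\Delta\alpha\|^2. \tag{11}$$

At $\gamma=0$ the demand is merely monotone, which alone would allow the prices to circle around $\mathcal A^*$. The next lemma is used to exclude this.

**Lemma 2.** *Let $\gamma\le0$, and suppose that $\langle\Delta\alpha,\Delta D\rangle=0$ for all pairs in a set $\Omega\subseteq\mathbb R_+^K$. Then there is a symmetric matrix $A$ such that $\Delta D=A\Delta\alpha$ for all pairs in $\Omega$.*

We also need a standard tracking bound, similar to Lemma 5 of (Bistritz & Bambos, 2021), with an explicit dependence on $K$.

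**Lemma 3.** *If $\|\alpha_{t+1}-\alpha_t\|\le\Lambda\varepsilon_t\sqrt K$ for all $t$, then both $\mathbb E\|x_t-x^*(\alpha_t)\|^2$ and $\mathbb E\|x_{t+1}-x^*(\alpha_t)\|^2$ are at most $CK(t+t_0)^{-2\nu}$, where $C$ depends only on $N,\kappa,\rho,V,\Lambda,a,b,t_0$.*

### 4.2. The Hard Games

The construction starts from a game on the threshold in which, over a range of prices, one player takes exactly the capacity that the other gives up. The total loads then ignore the prices, while their split between the players records the prices. A small perturbation can read this split and make the loads follow a prescribed vector field.

Let $\gamma>0$ and $d=\lfloor K/2\rfloor$. Parametrize the actions isometrically by $\xi_1,\xi_2\in[-\frac12,\frac12]^d$:

$$x_1=\big(\xi_1+\tfrac12\mathbf 1,\ 0\big),\qquad x_2=\Big(\rho^{-1/2}\big(\xi_2+\tfrac12\mathbf 1\big),\ \sqrt{1-1/\rho}\,\big(\xi_2+\tfrac12\mathbf 1\big)\Big). \tag{12}$$

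If $K$ is odd, the last resource is unused. Set $(w_1,w_2)=(1,\rho)$. The first $d$ targets are $(1+\rho^{-1/2})/2$. The other targets are $2$, so their slack is always at least one. Define the unit vectors

$$e=\frac{(\sqrt\rho,1)}{\sqrt{\rho+1}},\quad f=\frac{(-1,\sqrt\rho)}{\sqrt{\rho+1}},\quad v=\frac{(1,\sqrt\rho)}{\sqrt{\rho+1}},\quad v^\perp=\frac{(-\sqrt\rho,1)}{\sqrt{\rho+1}}.$$

Write $\xi^k=(\xi_1^k,\xi_2^k)=\sigma^ke+z^kf$ in the orthonormal basis $e,f$. For $k\le d$, the excess load is

$$x_1^k+x_2^k-\ell^k=\sqrt{1+1/\rho}\;\sigma^k\in[-1,1]. \tag{13}$$

Thus $\sigma$ measures the loads and $z$ measures the split. Let $\kappa_0\in(1,\kappa)$ solve $c_{\kappa_0}=s$, and let $B=3(\kappa_0+\rho+1)$.

**Lemma 4.** *There is a $2\times2$ matrix $M$, depending only on $\rho$ and on the choice of $\mathcal G$ or $\mathcal P$, with the following properties.*

1. *$\|M\|=\kappa_0$, $Mf=m_1v$ for some $m_1>0$, and $m_0:=-\langle v^\perp,Me\rangle>0$.*
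2. *Let $0\le\delta\le\gamma/(\kappa_0+1)$. Let $h:\mathbb R^d\to\mathbb R^d$ be smooth, and suppose that $\Psi(\xi)=-\langle\sigma,h(z)\rangle$ satisfies $\|\nabla^2\Psi\|\le1$ on $[-\frac12,\frac12]^{2d}$. Then the class contains a game with smooth rewards whose gradients in the coordinates $\xi^k$ are*

$$F^k(\xi)=B(1,\sqrt\rho)-(1+\delta)M\xi^k-\delta h^k(z)e-\delta\theta^kf,\qquad\theta=\nabla h(z)^{\mathsf T}\sigma. \tag{14}$$

The marginal utilities of the two players in coordinate $k$ are

$$G^k=F^k-\alpha^k(1,\sqrt\rho)-\alpha^{d+k}\big(0,\sqrt{\rho(\rho-1)}\big).$$

Taking the inner product with $v^\perp$ removes both the price $\alpha^k$ and the term $z^kMf$:

$$\langle v^\perp,G^k\rangle=\delta s\,h^k(z)+(1+\delta)m_0\sigma^k-\frac{2\sqrt\rho}{\rho+1}\,\delta\theta^k-\sqrt{\rho s}\,\alpha^{d+k}. \tag{15}$$

Hence a balanced NE in the interior of the cube is a zero of $h$. The last lemma provides fields whose approximate zeros are hard to find. We prove it in full because potential games require dimension-free bounds on the second derivatives. Derivatives are measured in the Euclidean operator norm.

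**Lemma 5.** *There are absolute constants $0<c_1\le1\le C_1$ such that for every large $d$ there are a random smooth map $H:\mathbb R^d\to\mathbb R^d$ and a random set $E\subseteq\mathbb R^d$ with the following properties. The first three hold for every realization.*

1. *$\|\nabla H\|\le C_1$ and $\|\nabla^2H\|\le C_1$ everywhere.*
2. *$H(y)=P(y)-\beta(y)y$, where $0\le\beta\le C_1$, $\|P\|_\infty\le C_1/\sqrt d$, and $P(y)=0$ for $\|y\|\ge10$.*
3. *$\|H(y)\|\ge c_1$ for all $y\notin E$.*
4. *For any randomized algorithm that makes at most $e^{c_1d}$ adaptive queries to $(H,\nabla H)$, the probability that some query is within distance $1/8$ of $E$ is at most $e^{-c_1d}$.*

## 5. Conclusions

We identified the largest spread of price sensitivities for which common prices can efficiently balance every strongly monotone game of a given condition number. Up to this spread, total load feedback is enough. Beyond it, even exact access to the gradients does not avoid exponential time. The hard games have interactions that depend on how each load is split between the players. It would be useful to determine which restrictions on these interactions raise the threshold, as the existence of a potential does.

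## 6. Proof of Lemma 1

In this proof and the next, replace $F_n$ by its projection onto the span of $\mathcal X_n$. This preserves (2), (3) and the existence of a potential on the span of $\mathcal X$.

Adding (3) for the two price vectors gives, for each player separately,

$$w_n\langle\Delta\alpha,\Delta x_n\rangle\le\langle\Delta F_n,\Delta x_n\rangle. \tag{16}$$

Summing over $n$ and using (2) yields $\|\Delta x\|^2\le\rho\sqrt N\|\Delta\alpha\|\|\Delta x\|$, which is the first bound in (11).

Next we claim that

$$-\langle\Delta F,\Delta x\rangle\ge c_\kappa\|\Delta F\|\|\Delta x\|. \tag{17}$$

In $\mathcal G$ this follows from (2), and equality forces $\|\Delta F\|=\kappa\|\Delta x\|$. In $\mathcal P$, integrating the Hessian along the segment gives $\Delta F=-A\Delta x$, where $A$ is symmetric on the span of $\mathcal X$ with spectrum in $[1,\kappa]$. Since $(A-\mathrm{Id})(\kappa\,\mathrm{Id}-A)\succeq0$,

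$$(\kappa+1)\langle A\Delta x,\Delta x\rangle\ge\|\Delta F\|^2+\kappa\|\Delta x\|^2\ge2\sqrt\kappa\,\|\Delta F\|\|\Delta x\|.$$

This proves (17), and equality now forces $\|\Delta F\|=\sqrt\kappa\|\Delta x\|$.

Write $1/w_n=\omega(1+\chi_n)$, where $\omega=\frac{\rho+1}{2\rho}\le1$ and $|\chi_n|\le s$. Let $\chi\Delta x$ be the vector with blocks $\chi_n\Delta x_n$. Then

$$\langle\Delta\alpha,\Delta D\rangle\underset{(a)}{\le}\omega\big(\langle\Delta F,\Delta x\rangle+\langle\Delta F,\chi\Delta x\rangle\big)\underset{(b)}{\le}\omega\gamma\|\Delta F\|\|\Delta x\|, \tag{18}$$

where (a) divides (16) by $w_n$ before summing, and (b) uses (17) and Cauchy–Schwarz. The second bound in (11) follows from (2) and the first bound.

For existence, take $y_n=0$ in (3). Since $w_n\ge1$, we get $\langle\alpha,D(\alpha)\rangle\le B_0:=\max_{\mathcal X}\langle F(x),x\rangle$. Choose $B_1>B_0/\min_k\ell^k$. By Brouwer's theorem, the map $\alpha\mapsto\Pi_{[0,B_1]^K}(\alpha+D(\alpha)-\ell)$ has a fixed point. At this point, $\alpha^k=B_1$ would imply $D^k(\alpha)\ge\ell^k$ and so $\langle\alpha,D(\alpha)\rangle>B_0$. Hence the upper bounds are inactive and the fixed point is balancing. ∎

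## 7. Proof of Lemma 2

If $\gamma<0$, then (18) and $\|\Delta F\|\ge\|\Delta x\|$ give $\Delta x=0$, so we take $A=0$.

Let $\gamma=0$, so that $s=c_\kappa>0$. For every pair in $\Omega$, all the inequalities behind (18) are equalities. Equality in (17) gives $\|\Delta F\|=\bar\kappa\|\Delta x\|$, where $\bar\kappa$ is $\kappa$ in $\mathcal G$ and $\sqrt\kappa$ in $\mathcal P$. Equality in Cauchy–Schwarz then gives

$$\|\chi\Delta x\|=s\|\Delta x\|,\qquad\Delta F_n=\frac{\bar\kappa\chi_n}{s}\,\Delta x_n. \tag{19}$$

In particular, $\Delta x_n=0$ unless $|\chi_n|=s$.

Inequality (16) is the sum of two instances of (3), so both instances are tight. Hence, for each $\alpha\in\Omega$, the vector $F_n(x^*(\alpha))-w_n\alpha$ is orthogonal to

$$\mathcal V_n=\operatorname{span}\{x_n^*(\alpha')-x_n^*(\alpha):\alpha'\in\Omega\}.$$

This subspace does not depend on the choice of $\alpha\in\Omega$. Therefore $\Pi_{\mathcal V_n}(\Delta F_n-w_n\Delta\alpha)=0$. Combining this with (19) and $\Delta x_n\in\mathcal V_n$ gives

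$$\Delta D=\sum_{n:\,|\chi_n|=s}\frac{s\,w_n}{\bar\kappa\chi_n}\,\Pi_{\mathcal V_n}\Delta\alpha .$$

The matrix on the right is symmetric and does not depend on the pair. ∎

## 8. Proof of Lemma 3

Let $p_t$ and $p_t'$ be the two expectations in the lemma, divided by $K$. Both are at most $N$. The profile $x^*(\alpha_t)$ is a fixed point of the noiseless update (7). Hence, once $\eta_t\le\kappa^{-2}$,

$$p_t'\le(1-2\eta_t+\kappa^2\eta_t^2)p_t+V\eta_t^2\le(1-\eta_t)p_t+V\eta_t^2. \tag{20}$$

For some constant $C'$, it follows that

$$p_{t+1}\underset{(a)}{\le}\Big(1+\frac{\eta_t}2\Big)p_t'+\Big(1+\frac2{\eta_t}\Big)\rho^2N\Lambda^2\varepsilon_t^2\underset{(b)}{\le}\Big(1-\frac{\eta_t}2\Big)p_t+C'\eta_t(t+t_0)^{-2\nu},$$

where (a) uses Young's inequality and Lemma 1, and (b) uses (20) and the definition of $\nu$. Since $a<1$, for all large $t$ we have $(t+t_0+1)^{-2\nu}\ge(1-\eta_t/4)(t+t_0)^{-2\nu}$. Induction gives $p_t\le C(t+t_0)^{-2\nu}$ for any $C\ge4C'$ that covers the initial turns. The bound on $p_t'$ follows from (20). ∎

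## 9. Proof of Lemma 4

Note that $\langle f,v\rangle=s$. For $\mathcal G$, let $M$ be $\kappa_0=1/s$ times the rotation that takes $f$ to $v$. Its symmetric part is the identity.

For $\mathcal P$, the matrix $\operatorname{diag}(1,\kappa_0)$ maps $(\sqrt{\kappa_0},1)$ to a positive multiple of $(1,\sqrt{\kappa_0})$. The cosine between these two vectors is $2\sqrt{\kappa_0}/(\kappa_0+1)=s$. Hence an orthogonal conjugate $M$ of this matrix maps $f$ to a positive multiple of $v$.

In both cases $\|M\|=\kappa_0$ and $\langle My,y\rangle\ge\|y\|^2$, so $\det M>0$. Since $\det[e,f]=1$,

$$\det M=\det[Me,Mf]=-m_1\langle v^\perp,Me\rangle=m_1m_0,$$

which shows that $m_0>0$.

For the second part, take

$$r_n=B\sqrt{w_n}\,\langle\mathbf 1,\xi_n\rangle-(1+\delta)\Big(\tfrac12M_{nn}\|\xi_n\|^2+M_{n,3-n}\langle\xi_1,\xi_2\rangle\Big)+\delta\Psi(\xi),$$

extended as a constant in the directions orthogonal to the span of $\mathcal X$. The gradients are (14), and they have a potential when $M$ is symmetric.

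The monotonicity parameter is at least $(1+\delta)-\delta=1$. The Lipschitz constant is at most $(1+\delta)\kappa_0+\delta\le\kappa_0+\gamma$. In both classes, $c_\kappa$ is a decreasing 1-Lipschitz function of $\kappa\ge1$. Hence $\gamma=c_{\kappa_0}-c_\kappa\le\kappa-\kappa_0$, and (2) holds. ∎

## 10. Proof of Lemma 5

All constants in this proof are absolute. Let $T=\lfloor e^{c_1d}\rfloor$ and $m=5T$. Draw $q_0,\dots,q_m$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Call the sequence *good* if $|\langle q_i,q_j\rangle|\le1/20$ for all $i\ne j$. By Hoeffding's inequality, this fails with probability at most $(m+1)^2e^{-d/800}$. In that case we set $H(y)=-y$ and $E=\mathbb R^d$. For a good sequence, the Gram matrix of any eight of the vectors has its spectrum in $[\frac12,2]$.

**The path.** Let $S$ be a smooth non-decreasing function that is $0$ on $(-\infty,0]$, positive on $(0,\infty)$ and $1$ on $[1,\infty)$. Let $\varphi(t)=\exp(-t^2/(4-t^2))$ for $|t|<2$, and $\varphi(t)=0$ otherwise. Define

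$$\Gamma(t)=\varphi_0(t)q_0+\sum_{i=1}^m\varphi(t-i)q_i,\qquad\varphi_0(t)=\int_t^\infty S(1-u)\,du,\qquad t\le m-1.$$

At most four coefficients are non-zero at any $t$, so the derivatives of $\Gamma$ of orders one to four are bounded. For $t\le-1$, the path is a ray of positive multiples of $q_0$, traversed inward. For $t\ge-1$, we have $\|\Gamma(t)\|\le4$. Moreover, for some $c>0$,

$$\|\Gamma(t')-\Gamma(t)\|\ge c\min\{t'-t,1\}\qquad\forall t<t'. \tag{21}$$

By the bound on the Gram matrices, it suffices to find one coefficient that changes by this order. If $t'\le\frac12$, use $\varphi_0$. Otherwise, use the index $i$ with $t'-i\in[-\frac32,-\frac12)$. The function $\varphi$ is non-decreasing on $(-\infty,0]$, and its derivative has a positive minimum on $[-\frac74,-\frac12]$. This proves (21).

In particular $\|\Gamma'\|\ge c$. Since $\varphi_0'\le0$ and the sequence is good, the unit tangent $\tau=\Gamma'/\|\Gamma'\|$ satisfies $\langle\tau,q_0\rangle\le\frac12$.

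**The field.** Fix a small constant $h_0\le1/40$. The *tube* is the set of points at distance less than $5h_0$ from the path. By (21), any two parameters whose images are this close to a point $y$ differ by $O(h_0)$. Between them, the second derivative of $\frac12\|y-\Gamma(t)\|^2$ is

$$\|\Gamma'\|^2-\langle y-\Gamma,\Gamma''\rangle\ge c^2-O(h_0)\ge c^2/2.$$

Hence the nearest parameter $t=t(y)$ is unique and continuous in the tube. Where $t(y)<m-1$, the offset $y^\perp=y-\Gamma(t)$ satisfies $\langle y^\perp,\Gamma'(t)\rangle=0$. Implicit differentiation of this equation shows that $t$, $\tau$ and $y^\perp$ are smooth functions of $y$ there, with first and second derivatives bounded by absolute constants.

In the tube, set $S_j=S(\|y^\perp\|/h_0-j)$ and

$$W_0=(1-2S_1+S_3)\tau-(1-S_2)\frac{y^\perp}{h_0}+S_3q_0,\qquad W=W_0+S(t-m+3)(q_0-W_0).$$

Outside the tube, set $W=q_0$. The field $W$ is smooth, because it already equals $q_0$ when $\|y^\perp\|\ge4h_0$ or $t\ge m-2$. Also $\|W\|\le4$. Define

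$$H(y)=\big(1-S(\|y\|-9)\big)W(y)-S(\|y\|-8)\,y,$$

and let $E$ be the part of the tube where $t(y)\ge m-3$.

Property 1 follows from the derivative bounds above. For property 2, substitute $y^\perp=y-\Gamma(t)$. The coefficient of $y$ is then bounded and non-positive. The remainder vanishes for $\|y\|\ge10$, and is otherwise a combination of at most five of the $q_i$ with bounded coefficients.

**Property 3.** Let $y\notin E$. We first show that $\|W(y)\|\ge\frac12$. This is clear outside the tube. Inside it, $W=W_0$ and $\tau\perp y^\perp$.

- If $\|y^\perp\|/h_0\in[0,1]\cup[2,3]$, the component along $\tau$ has length one.
- If $\|y^\perp\|/h_0\in[1,2]$, the component along $y^\perp$ has length at least one.
- If $\|y^\perp\|/h_0\ge3$, then $W=-(1-S_3)\tau+S_3q_0$, so $\|W\|^2\ge1-3S_3(1-S_3)\ge\frac14$.

Thus $\|H\|\ge\frac12$ for $\|y\|\le8$. For $\|y\|\ge9$, we have $\|H\|\ge9-4$.

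Now let $8\le\|y\|\le9$ and $\psi=S(\|y\|-8)$. If $\psi\le1/36$, then $\|H\|\ge\frac14$. Otherwise, write $y=pq_0+y'$ with $y'\perp q_0$. If $y$ is in the tube, its nearest point lies on the ray, so $p>0$, $\tau=-q_0$ and $y^\perp=y'$. Whether or not $y$ is in the tube, the component of $H$ orthogonal to $q_0$ therefore has length at least $\psi\|y'\|$. This is at least $h_0/36$ when $\|y'\|\ge h_0$.

If $\|y'\|<h_0$, then $|p|>7$. For $p>7$, the point is within $h_0$ of the ray, and $\langle H,q_0\rangle=-1-\psi p\le-1$. For $p<-7$, it is outside the tube, and $\langle H,q_0\rangle=1-\psi p\ge1$. Property 3 follows for any $c_1\le h_0/36$.

**Property 4.** We reveal the random vectors gradually, as is standard in oracle lower bounds (Nemirovski, 1994). Say that $y$ *detects* $i$ if $\|y\|\le5$ and $\langle y,q_i\rangle\ge\frac12$. If $t\ge1$ and $i$ is an integer nearest to $t$, then

$$\langle\Gamma(t),q_i\rangle\ge e^{-1/15}-\tfrac3{20}>\tfrac34.$$

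Hence every point within $\frac14$ of $\Gamma(t)$ detects $i$.

For $j\ge5$, let $H_j$ be the field constructed in the same way from $q_0,\dots,q_j$ alone. Suppose that the full sequence is good and that $y$ detects no index $i\ge j-3$. Then $y$ is farther than $\frac14$ from $\Gamma([j-3,m-1])$, so $H_j=H$ in a neighborhood of $y$.

Consider the run in which query number $n$ is answered using $H_{5n}$. This query is independent of every $q_i$ with $i>5n-5$. By Hoeffding's inequality, it detects a given such index with probability at most $e^{-d/200}$. Therefore, except with probability

$$(m+1)^2e^{-d/800}+Tm\,e^{-d/200}\le41T^2e^{-d/800}, \tag{22}$$

the sequence is good and no query $n$ detects an index $i\ge5n-3$. On this event, the run coincides with the true run by induction. No query is then within $\frac18$ of $E$, since such a query would detect an index $i\ge m-3$. For $c_1=\min\{h_0/36,\,1/3200\}$ and large $d$, the bound (22) is at most $e^{-c_1d}$. ∎

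## 11. Proof of Theorem 1

Here $C$ denotes constants that depend only on $\rho$. Take $H$ and $E$ from Lemma 5, and set

$$\vartheta=\frac{c_1}{80C_1},\qquad c_2=\frac{\vartheta^2}{2C_1},\qquad y=\frac z{\vartheta\sqrt d},\qquad h(z)=c_2\sqrt d\,H(y),\qquad\delta=\frac\gamma{\kappa_0+1}\le\frac12.$$

On the cube we have $|z^k|,|\sigma^k|\le1$. Properties 1 and 2 then give

$$|h^k|\le1,\qquad\|\nabla h\|\le\tfrac12,\qquad\|\nabla^2\Psi\|\le\|\nabla h\|+\sqrt d\,\|\nabla^2h\|\le1.$$

By Lemma 4, every realization defines a game in the class. Also $\|\theta\|\le\|\sigma\|/2$.

Fix any $\alpha\in\mathbb R_+^K$ and evaluate all quantities at its NE. Let $I^j=|\min\{\alpha^j,\ell^j-D^j(\alpha)\}|$. Note that $I^{d+k}\ge\min\{\alpha^{d+k},1\}$. We show that $I(\alpha)$ can be small only if $y\in E$.

**The imbalance controls the loads.** We claim that for all $k\le d$,

$$|\sigma^k|\le I^k+I^{d+k}+|\theta^k|. \tag{23}$$

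If $\alpha^k\ge1$ or $\sigma^k\ge0$, then $I^k\ge|\sigma^k|$ by (13). If $\alpha^{d+k}>1$ or $|\theta^k|>1$, the right side of (23) is at least one. In the remaining case,

$$\|G^k-B(1,\sqrt\rho)\|\le2(\kappa_0+\rho+1)<B.$$

Both marginal utilities are then positive, so $\xi^k=(\frac12,\frac12)$. This contradicts $\sigma^k<0$ and proves (23). Taking norms and absorbing $\theta$ gives

$$2\|\theta\|\le\|\sigma\|\le3\sqrt K\,I(\alpha). \tag{24}$$

**The imbalance controls the field.** Call $k$ *outward* if $|z^k|>\frac14$ and $z^kh^k(z)>0$. We claim that every other $k$ satisfies

$$\delta s\,|h^k(z)|\le C\big(|\sigma^k|+|\theta^k|+I^{d+k}\big). \tag{25}$$

The left side is at most one, so we may assume that $|\sigma^k|\le\frac14$ and $\alpha^{d+k}\le1$.

If $z^k\le\frac14$, then $\xi_1^k>-\frac12$ and $\xi_2^k<\frac12$. The equilibrium conditions give $G_1^k\ge0\ge G_2^k$, so $\langle v^\perp,G^k\rangle\le0$. By (15), $\delta s\,h^k$ is at most the right side of (25). Symmetrically, if $z^k\ge-\frac14$, the same bound holds for $-\delta s\,h^k$. These two statements prove (25) for every $k$ that is not outward.

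If $k$ is outward, property 2 gives $0<|H^k(y)|\le|P^k(y)|\le C_1/\sqrt d$, and hence $\|y\|<10$. There are at most $16\|z\|^2\le1600\vartheta^2d$ such coordinates. Together they contribute at most $40\vartheta C_1=c_1/2$ to the norm of $H(y)$. Therefore, if $y\notin E$,

$$\delta s\,c_2\sqrt d\,\frac{c_1}2\underset{(a)}{\le}\delta s\Big(\sum_{k\text{ not outward}}|h^k(z)|^2\Big)^{1/2}\underset{(b)}{\le}C\sqrt K\,I(\alpha),$$

where (a) uses property 3 and (b) uses (24) and (25). Since $d\ge K/3$, there is a $c_\rho>0$ such that

$$I(\alpha)<c_\rho\gamma\implies y\in E. \tag{26}$$

**The manager cannot find $E$.** An evaluation of (14) requires one query to $(H,\nabla H)$. Simulate the manager. After each posted price, run $J$ exact projected gradient steps at that price from $\xi=0$, and query the last iterate.

The Lipschitz constant of our game is at most $\kappa_0+1$. With step size $(\kappa_0+1)^{-2}$, these steps therefore contract toward the NE by a factor that depends only on $\rho$. The initial distance is at most $\sqrt d$. For some $J$ depending only on $\rho$, the last iterate is within $\vartheta\sqrt d/8$ of the NE. By (26), any posted price with $I(\alpha_t)<c_\rho\gamma$ then produces a query within $\frac18$ of $E$.

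Take $c_0=c_1/4$. For $K\ge K_\rho$, simulating all turns up to $e^{c_0K}$ takes at most $(J+2)(e^{c_0K}+1)\le e^{c_1d}$ queries. By property 4, the event in (9) fails with probability at most $e^{-c_1d}\le e^{-c_0K}$, on average over $H$. Hence some realization of $H$ satisfies (9).

Finally, a balancing price vanishes beyond the first $d$ resources. If $\alpha^k>0$, then some player uses resource $k$ and has a non-negative marginal utility there, so $\alpha^k\le\|F^k\|$. By (14), $\|\alpha\|\le\|F\|\le R_\rho\sqrt K$. ∎

## 12. Proof of Theorem 2

By Lemma 1, the map $Z(\alpha)=\ell-D(\alpha)+\mu\alpha$ is $(\rho N+\mu)$-Lipschitz and satisfies $\langle\Delta Z,\Delta\alpha\rangle\ge\frac\mu2\|\Delta\alpha\|^2$. Hence there is a unique $\alpha_\mu\ge0$ with $\min\{\alpha_\mu,Z(\alpha_\mu)\}=0$.

Let $\alpha^*\in\mathcal A^*$ have norm at most $R\sqrt K$. Adding the variational inequalities of $\alpha_\mu$ and $\alpha^*$ gives

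$$\frac\mu2\|\alpha_\mu-\alpha^*\|^2\le\langle Z(\alpha_\mu)-Z(\alpha^*),\alpha_\mu-\alpha^*\rangle\le-\mu\langle\alpha^*,\alpha_\mu-\alpha^*\rangle.$$

Thus $\|\alpha_\mu\|\le3R\sqrt K$, and

$$I(\alpha_\mu)\le\frac{\mu\|\alpha_\mu\|}{\sqrt K}\le6\kappa\rho^2NR\gamma^++\frac\zeta2. \tag{27}$$

Induction on (8) gives $\alpha_t^k\le N\max\{1,1/\mu\}$. Lemma 3 therefore applies with $\Lambda=N(2+\mu)$, which is bounded independently of $K$ and $\zeta$. This gives the second claim in (10).

Let $p_t=K^{-1/2}\,\mathbb E\|\alpha_t-\alpha_\mu\|$, so that $p_t\le C/\mu$. Once $\varepsilon_t\le\mu/(2(\rho N+\mu)^2)$, the map $\alpha\mapsto[\alpha-\varepsilon_tZ(\alpha)]^+$ is a contraction with factor $1-\varepsilon_t\mu/4$ and fixed point $\alpha_\mu$. The update (8) differs from it by at most $\varepsilon_t\sqrt N\|x_{t+1}-x^*(\alpha_t)\|$. By Lemma 3,

$$p_{t+1}\le(1-\varepsilon_t\mu/4)p_t+C\varepsilon_t(t+t_0)^{-\nu}.$$

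For $t\ge C\mu^{-1/b}$, iterating from $\lfloor t/2\rfloor$ yields

$$p_t\le\frac C\mu\Big(e^{-\mu t^{1-b}/C}+t^{-\nu}\Big).$$

Since $\mu\ge\zeta/(6R)$, this is at most $\zeta/(2+2\rho N)$ for $t\ge C\zeta^{-C}$, after enlarging $C$. Lemma 1 gives $\mathbb E\,I(\alpha_t)\le I(\alpha_\mu)+(1+\rho N)p_t$, so (27) completes the proof. ∎

## 13. Proof of Theorem 3

Let $e_t=\sum_nx_{n,t+1}-D(\alpha_t)$. Since $\mu=0$, we have $\|\alpha_{t+1}-\alpha_t\|\le N\varepsilon_t\sqrt K$.

**Part 1.** By Lemma 3 and $b+\nu>1$, we have $\sum_t\varepsilon_t\|e_t\|<\infty$ with probability 1. Fix such a realization. Since $b>\nu$, we also have $\sum_t\varepsilon_t^2<\infty$. For every $\beta\in\mathbb R_+^K$,

$$\|\alpha_{t+1}-\beta\|^2\le\|\alpha_t-\beta\|^2+2\varepsilon_t\langle D(\alpha_t)-\ell+e_t,\alpha_t-\beta\rangle+N^2K\varepsilon_t^2. \tag{28}$$

If $\beta\in\mathcal A^*$, then Lemma 1 and complementarity give $\langle D(\alpha_t)-\ell,\alpha_t-\beta\rangle\le0$. Using $2\|\alpha_t-\beta\|\le1+\|\alpha_t-\beta\|^2$ in (28), we conclude that $\|\alpha_t-\beta\|$ converges for every $\beta\in\mathcal A^*$. In particular, the prices are bounded. It remains to show that their compact set of limit points $\Omega_0$ meets $\mathcal A^*$.

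Take a subsequence that converges to a point of $\Omega_0$. From each of its terms, interpolate the later iterates linearly with time increments $\varepsilon_t$. These curves are uniformly Lipschitz, so a subsequence converges locally uniformly to a curve $\alpha(\tau)$ in $\Omega_0$. Summing (28) and passing to the limit gives, for almost every $\tau$,

$$\langle D(\alpha)-\ell-\dot\alpha,\ \beta-\alpha\rangle\le0\qquad\forall\beta\in\mathbb R_+^K. \tag{29}$$

Any two solutions of (29) satisfy

$$\frac12\frac d{d\tau}\|\Delta\alpha\|^2\le\langle\Delta\alpha,\Delta D\rangle\le0. \tag{30}$$

Hence (29) defines a non-expansive semiflow on $\Omega_0$. Let $\Omega\subseteq\Omega_0$ be the limit set of one of its trajectories. It is non-empty and compact, and the semiflow maps it onto itself. A non-expansive map of a compact metric space onto itself is an isometry, so the semiflow preserves distances on $\Omega$, as in (Dafermos & Slemrod, 1973). By (30) and continuity, $\langle\Delta\alpha,\Delta D\rangle=0$ for every pair in $\Omega$.

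Lemma 2 now provides a quadratic function $Q$ with $\nabla Q=D-\ell$ on $\Omega$. Taking $\beta=\alpha(\tau\pm u)$ in (29) and letting $u\downarrow0$ shows that $\langle D(\alpha)-\ell-\dot\alpha,\dot\alpha\rangle=0$. Along any trajectory in $\Omega$, we therefore have

$$\frac d{d\tau}Q(\alpha)=\|\dot\alpha\|^2$$

almost everywhere. The trajectory that starts at a maximizer of $Q$ over $\Omega$ must be constant, and (29) shows that this maximizer lies in $\mathcal A^*$.

Hence $\alpha_t\to\alpha_\infty\in\mathcal A^*$. By Lemma 1 and bounded convergence, $x^*(\alpha_t)\to x^*(\alpha_\infty)$ in $L^2$. Lemma 3 gives the same limit for $x_t$.

**Part 2.** Use Lemma 4 with $d=2$ and

$$h(z)=c\Big(Uz+\big(\tfrac1{64}-\|z\|^2\big)z\Big),$$

where $U$ is the rotation by a right angle, and $c>0$ is small enough that $\|\nabla^2\Psi\|\le1$. On the annulus $\mathcal R=\{\frac1{16}\le\|z\|\le\frac14\}$, we have $\|h\|\ge c/16$. Near both boundary circles, $h$ points strictly into $\mathcal R$.

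Start the last two prices at zero, where they remain. Parametrize the first two by

$$\alpha^k=B-\frac{m_1\hat z^k}{\sqrt{\rho+1}},\qquad\hat z\in\mathcal R.$$

These prices exceed one. For $\delta=0$, the NE is $\xi^k=\hat z^kf$, which is interior to the cube. By strong monotonicity, for small $\delta$ the NE is still interior, with $z=\hat z+O(\delta)$ and $\sigma,\theta=O(\delta)$, uniformly on $\mathcal R$. Setting $G^k=0$ in (15) gives

$$\sigma=-\frac{\delta s}{m_0}\big(h(\hat z)+O(\delta)\big). \tag{31}$$

For small steps, the update (8) on $\mathcal R$ therefore reads

$$\hat z_{t+1}=\hat z_t+\varepsilon_t\Big(c'\delta\big(h(\hat z_t)+O(\delta)\big)+O(\|e_t\|)\Big) \tag{32}$$

for some $c'>0$. Fix $\delta>0$ so small that the perturbed fields in (31) and (32) are still non-zero on $\mathcal R$ and still point strictly into it near its boundary.

Start from $\|\hat z_0\|=\frac18$ and $x_0=x^*(\alpha_0)$. With exact gradients and large $t_0$, (20) and Lemma 1 give

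$$\|x_{t+1}-x^*(\alpha_{t+1})\|\le(1-\eta_t/2)\|x_t-x^*(\alpha_t)\|+C\varepsilon_t.$$

Since $\varepsilon_t/\eta_t\le t_0^{a-b}$, induction yields $\sup_t\|e_t\|=O(t_0^{a-b})$. For all large $t_0$, the steps in (32) are thus uniformly small, and those that start near a boundary circle move away from that circle. Hence $\hat z_t\in\mathcal R$ for all $t$. By (13) and (31), $I(\alpha_t)$ is bounded away from zero. ∎
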